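# On the limits of scenario selection for American puts via European prices

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 60G40, 60G44, 91G20.

*Key words and phrases.* American options, scenario selection, model-free bounds, martingales with given marginals.

**Abstract**

Bender, Kolodko & Schoenmakers [2] save inner simulations by discarding the exercise dates at which the payoff is below the price of some still-alive European. We ask whether more dates could be discarded safely by using European prices of all strikes and maturities. For puts on a martingale with normal marginals the answer is no, apart from ties. Indeed, we construct a martingale with the marginals of Brownian motion, unique in law, under which every American put with deterministic discounted strikes is worth exactly as much as its best European. We characterize all marginals which admit such a model. Distinct lognormal marginals do not. However, if their total volatility is at most $s$, the lowest Bermudan put price exceeds the best European by at most $\exp(-(c+o(1))/s^2)$ times the spot as $s\to0$, uniformly in the strikes and the number of dates. The constant $c=0.317\ldots$ is sharp.

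## 1 Introduction

The policy iteration of Kolodko & Schoenmakers [7] needs an inner simulation whenever an exercise decision is due. In [2] most of these simulations are avoided by means of an a-priori set, that is, a random set of dates known to contain an optimal strategy. The basic example consists of the dates at which the payoff is at least the maximum of the still-alive Europeans. This test uses one strike per maturity, although the closed formulas behind it give the prices for all strikes. It also ignores that the discounted underlying is a martingale. So one may expect that the same pre-information, fully exploited, yields a smaller set.

A date can be discarded on the evidence of European prices only if continuing is optimal in every model which produces these prices. The question therefore leads to the lowest consistent price of an American option. The highest price has been studied by Hobson & Neuberger [5] and Hobson & Norgilas [6], and general subhedging duality by Bayraktar et *al.* [1]. Müller & Rüschendorf [10] found the lowest stopping value for given marginals when there is no martingale constraint. Cox & Hoeggerl [3] observed that the trivial lower bound for the put is attained if Europeans of only one maturity are prescribed. Closest to our work is Misirpashayev [9]. Extending a two-date result of Piterbarg, he represents the lowest price of a Bermudan option with convex payoffs as a supremum over tuples of convex functions. This representation concerns one contract with finitely many dates. To our knowledge its value for the standard families of marginals has not been determined.

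In this paper we treat puts on a discounted price which is a martingale, with deterministic discounted strikes. We show that a convexity condition on the European prices is necessary and sufficient for the existence of one model in which all these puts are simultaneously worth their best European. The model is explicit and unique in law. Normal marginals satisfy the condition, and we obtain a martingale with Brownian marginals under which the same holds for continuous exercise. Hence the set of [2] cannot be improved in the Bachelier model, apart from ties. For lognormal marginals an improvement exists, and we determine its exact worst-case exponential order as the total volatility tends to zero. For the lognormal prices matched to the at-the-money basket-put of [2], it is below $0.0007$, whereas the Bermudan price exceeds the best European by about $0.9$.

Martingales with Brownian marginals have been constructed by Madan & Yor [8] and Hamza & Klebaner [4], among others. Ours resembles the Azéma–Yor martingale of [8], which follows level curves of the barycentre function between its jumps. Here level curves of the put price take over that role. Our convexity condition is an analogue for put prices of the convex transform order of van Zwet [12].

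Section 2 fixes the setting. The model is constructed in Section 3.1 and specialized to normal marginals in Section 3.2. In Section 3.3 the model may depend on the strikes, which allows us to treat lognormal marginals in Section 3.4. Section 4 contains two examples. The proof of the lognormal estimate is given in the Appendix.

## 2 Optimal stopping with given European prices

Let $\mu_0=\delta_x,\mu_1,\dots,\mu_k$ be laws on $\mathbb R$ with mean $x$, whose *put functions*
$$P_i(K)=\int (K-y)^+\mu_i(dy)$$
satisfy $P_0\le P_1\le\dots\le P_k$. A *model* is a martingale $(X(i),\mathcal F_i:0\le i\le k)$ with trivial $\mathcal F_0$ such that $X(i)$ has law $\mu_i$. Models exist by Strassen's theorem. Given real numbers $K_0,\dots,K_k$, we consider the cashflow
$$Z(i)=(K_i-X(i))^+ .$$
For a put with strike $K$, interest rate $r$ and exercise times $T_i$, the process $X$ is the discounted price and $K_i=Ke^{-rT_i}$. We write $Y^*$ for the Snell envelope of $Z$, and $\mathcal S_i$ for the stopping times with values in $\{i,\dots,k\}$.

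Following [2], an adapted random set of dates is an *a-priori set* if it contains the values of some family of optimal stopping times $\tau^*(i)\in\mathcal S_i$, $0\le i\le k$. The still-alive Europeans give the a-priori set
$$A=\{i:\ Z(i)\ge L(i)\},\qquad L(i)=\max_{i<p\le k}E^{\mathcal F_i}Z(p),\quad L(k)=0. \tag{1}$$

Consider any test which decides from the strikes and the put functions whether to discard date $0$. We call it *safe* if it discards the date only when continuing is optimal in every model. Thus a safe test can discard the date precisely when $Z(0)\le\Lambda$, where
$$\Lambda=\inf_{\text{models}}\ \sup_{\tau\in\mathcal S_1}EZ(\tau)\ \ge\ \max_{1\le p\le k}P_p(K_p)=L(0). \tag{2}$$
At a later date the same applies to the conditional laws and the remaining dates. Our question is how much $\Lambda$ exceeds $L(0)$.

Let $l_i\ge-\infty$ be the infimum of the support of $\mu_i$. Then $P_i$ is an increasing bijection from $(l_i,\infty)$ to $(0,\infty)$. Its inverse $\kappa_i(v)$ is the strike at which the European with maturity $i$ costs $v$, and it is nonincreasing in $i$. Define
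$$M^v(i)=(\kappa_i(v)-X(i))^+\ \ (v>0),\qquad M^0=0,\qquad \Theta_i=\kappa_i\circ P_{i+1}\ \text{ on }(l_{i+1},\infty).$$
The map $\Theta_i$ sends a strike to the strike with the same price one date earlier. It is increasing and satisfies
$$\Theta_i(K)\ge K,\qquad \lim_{K\downarrow l_{i+1}}\Theta_i(K)=l_i,\qquad\lim_{K\to\infty}(\Theta_i(K)-K)=0. \tag{3}$$
The last limit holds because $P_i(K)-(K-x)\to0$ for every $i$.

We shall use three known facts.

1. A convex function $p$ on $\mathbb R$ with $p(-\infty)=0$ and $p(K)-(K-y)\to0$ as $K\to\infty$ is the put function of a unique law. This law has mean $y$, and its distribution function is the right derivative $p'_+$.

2. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then $R=\phi/\Phi$ satisfies $-1<R'<0$ and $R''>0$ (Sampford [11]).

3. Let $k=2$. For $a\le K_2\le b$ with $a<b$, write $K_2=\lambda a+(1-\lambda)b$ and $g_{a,b}(y)=\lambda(a-y)^++(1-\lambda)(b-y)^+$. Then
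$$\Lambda=P_2(K_2)+\sup_{a,b}\Big\{\int\max\{(K_1-y)^+,g_{a,b}(y)\}\,\mu_1(dy)-\int g_{a,b}\,d\mu_2\Big\}. \tag{4}$$
This is Piterbarg's formula. It is proved for calls in [9, Section 2.5], and the put case follows by reflection. We do not need it before Section 3.3.

## 3 Puts which are worth their best European

### 3.1 Construction and uniqueness of the model

We first ask for a single model which attains the bound in (2) for all strikes.

**Theorem 3.1.** *The following are equivalent.*

*(i) There is a model in which $\sup_{\tau\in\mathcal S_1}EZ(\tau)=L(0)$ for all strikes $K_1\ge\dots\ge K_k$.*

*(ii) There is a model in which $M^v$ is a martingale for every $v>0$.*

*(iii) The maps $\Theta_1,\dots,\Theta_{k-1}$ are convex.*

*In this case the models in (i) and (ii) are the same, and the law of $X$ is unique. It is the law of the Markov chain*
$$X(i+1)=\max\{\Theta_i^{-1}(X(i)),\ \xi_i\},\qquad X(0)=x, \tag{5}$$
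*where the $\xi_i$ are independent, take values in $[l_{i+1},\infty)$, and have distribution functions $(\Theta_i)'_+$. In such a model, for all real strikes,*
$$Y^*(i)=\max\{Z(i),L(i)\},\qquad 0\le i\le k. \tag{6}$$

In (5) we set $\Theta_i^{-1}(l_i)=l_{i+1}$, and $\xi_i$ may equal $-\infty$ when $l_{i+1}=-\infty$.

*Proof.* Take a model as in (i) and choose $K_i=\kappa_i(v)$, so that $Z=M^v$. For $i\ge1$ we have $Y^*(i)\ge Z(i)$ and
$$EY^*(i)\le EY^*(1)=v=EZ(i).$$
Hence $Z(i)=Y^*(i)$. So $Z$ is a supermartingale with constant mean from date $1$ on, and thus a martingale. Since $M^v(0)=v$, the model satisfies (ii).

Next observe that (ii) says exactly that
$$E^{\mathcal F_i}(K-X(i+1))^+=(\Theta_i(K)-X(i))^+,\qquad K>l_{i+1},\ 0\le i<k. \tag{7}$$
Suppose this holds. With a regular conditional law on the left, both sides are continuous in $K$, so (7) holds almost surely for all $K$ at once. The left side is convex in $K$. Therefore $\max\{\Theta_i,y\}$ is convex for $\mu_i$-almost every $y$. Letting such $y$ tend to $l_i$ gives (iii). Moreover, (7) determines the conditional law of $X(i+1)$ as a function of $X(i)$, which proves uniqueness.

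Now assume (iii), and note that $\Theta_0=x+P_1$ is convex as well. For real $y\ge l_i$ define
$$p_y(K)=(\Theta_i(K)-y)^+\ \text{ for }K>l_{i+1},\qquad p_y(K)=0\ \text{ otherwise}.$$
By (3) and Fact 1, $p_y$ is the put function of a law $Q_i(y,\cdot)$ with mean $y$. For $K>l_{i+1}$,
$$\int p_y(K)\,\mu_i(dy)=P_i(\Theta_i(K))=P_{i+1}(K),$$
and for $K\le l_{i+1}$ the outer terms both vanish. So $Q_i$ is a martingale kernel which carries $\mu_i$ to $\mu_{i+1}$. The Markov chain with these kernels is a model satisfying (7). For $K\ge l_{i+1}$ the distribution function of $Q_i(y,\cdot)$ is $(\Theta_i)'_+(K)\mathbf 1_{\{\Theta_i(K)\ge y\}}$, which gives (5).

Finally take a model as in (ii) and arbitrary strikes. Put $v_p=P_p(K_p)$ and $w_i=\max_{p\ge i}v_p$. Then $Z(p)=M^{v_p}(p)$, and $M^v$ is nondecreasing in $v$. Consequently
$$\max_{p\ge i}E^{\mathcal F_i}Z(p)=\max_{p\ge i}M^{v_p}(i)=M^{w_i}(i).$$
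The left side is at most $Y^*(i)$. The right side dominates $Z$, and it is a supermartingale because $w_i$ is nonincreasing. Hence both equal $Y^*(i)$. This proves (6), and (i) follows from $EY^*(1)=w_1$. □

By (6), the set (1) is the exact exercise region in this model. So the first entry into $A$ is optimal, and the policy iteration has nothing to improve.

*Remark 3.1.* The same model is the cheapest one for puts with $n\le k$ exercise rights, to be used at distinct dates in $\{1,\dots,k\}$. Let $w$ be the $n$-th largest of $v_1,\dots,v_k$. For stopping times $\tau_1<\dots<\tau_n$,
$$\sum_{j=1}^nZ(\tau_j)\le\sum_{j=1}^nM^w(\tau_j)+\sum_{p\ge1:\,v_p>w}\big(M^{v_p}(p)-M^w(p)\big).$$
The right side has expectation $nw+\sum_{p\ge1}(v_p-w)^+$. This is the sum of the $n$ best Europeans, which the holder can secure in every model.

### 3.2 Normal marginals

For scale families, condition (iii) reduces to a property of one function.

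**Proposition 3.2.** *Let $\xi$ be a centred random variable with a density, and let $\mu_i$ be the law of $x+s_i\xi$. Condition (iii) holds for all choices $0<s_1<\dots<s_k$, $k\ge2$, if and only if*
$$B(z)=E[\xi\mid\xi\le z]$$
*is concave on $\{z:P(\xi\le z)>0\}$.*

*Proof.* Take $x=0$. Let $f$, $F$ and $\pi$ be the density, distribution function and put function of $\xi$. Then $\kappa_i(v)=s_i\pi^{-1}(v/s_i)$. With $H(u)=\ln F(\pi^{-1}(e^u))$ we obtain
$$\Theta_i'(\kappa_{i+1}(v))=\frac{\kappa_i'(v)}{\kappa_{i+1}'(v)}=\exp\{H(u)-H(u+c)\},\qquad u=\ln\frac v{s_{i+1}},\quad c=\ln\frac{s_{i+1}}{s_i}.$$
This is nondecreasing in $u$ for all $c>0$ if and only if $H$ is concave. Both $H$ and $B=z-\pi/F$ are locally absolutely continuous. With $z=\pi^{-1}(e^u)$ we have, almost everywhere,
$$H'(u)=\frac{f(z)\pi(z)}{F(z)^2}=B'(z).$$
So $H$ is concave if and only if $B$ is. □

For the normal law $B=-R$, which is concave by Fact 2. Other examples are the uniform law on $[-1,1]$, with $B(z)=\min\{(z-1)/2,0\}$, and Student's law with two degrees of freedom, with $B(z)=z-\sqrt{z^2+2}$.

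The construction does not depend on the grid of dates, so it extends to continuous time.

**Theorem 3.3.** *There is a càdlàg Markov martingale $(\tilde X(t):t\ge0)$, with $\tilde X(t)$ of law $N(0,t)$, which has the following property. For every nonempty bounded Borel set $I\subset[0,\infty)$ and every bounded Borel function $K$ on $I$,*
$$\sup_{\tau}E\big(K(\tau)-\tilde X(\tau)\big)^+=\sup_{t\in I}E\big(K(t)-\tilde X(t)\big)^+, \tag{8}$$
*where $\tau$ runs through the stopping times with values in $I$. All càdlàg martingales with these marginals and this property have the same law.*

*Proof.* Let $P_t$ be the put function of $N(0,t)$, let $\kappa_t$ be its inverse, and put $\Theta_{s,t}=\kappa_s\circ P_t$ for $s<t$. These maps are convex by Proposition 3.2, and trivially so for $s=0$. As above, they define martingale kernels with put functions $(\Theta_{s,t}-y)^+$. Since $\Theta_{s,t}\circ\Theta_{t,u}=\Theta_{s,u}$, the kernels satisfy the Chapman–Kolmogorov equation. We obtain a Markov martingale with the required marginals, for which every process
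$$M^v(t)=(\kappa_t(v)-\tilde X(t))^+$$
is a martingale. As $E(\tilde X(t)-\tilde X(s))^2=t-s$, there is a càdlàg modification. Then each $M^v$ is càdlàg too.

Let $w$ be the right side of (8). If $w=0$, then $I=\{0\}$ and there is nothing to prove. Otherwise $K(t)\le\kappa_t(w)$ on $I$, and optional sampling gives
$$E(K(\tau)-\tilde X(\tau))^+\le EM^w(\tau)=w.$$
Deterministic times give the reverse inequality. Uniqueness follows from Theorem 3.1 applied to finite sets $I$. □

We can now answer our question for the Bachelier model, even for tests which remember all earlier quotes.

**Corollary 3.4.** *Let $X(i)=x+\sigma W(T_i)$ for a Brownian motion $W$, and fix $j<k$. There is a second model with the same underlying and the same European prices at the dates $0,\dots,j$, in which every a-priori set contains $j$ almost surely on $\{Z(j)>L(j)\}$.*

*Proof.* Keep $X$ up to date $j$, and continue with $X(j)+\sigma\tilde X(T_p-T_j)$, $p\ge j$, where $\tilde X$ is independent of $W$. For $i\le j$, the law of each $X(p)$ given $\mathcal F_i$ is unchanged. Conditionally on $\mathcal F_j$, Theorem 3.1 gives $E^{\mathcal F_j}Y^*(j+1)=L(j)$. Thus every optimal family has $\tau^*(j)=j$ on $\{Z(j)>L(j)\}$. □

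*Remark 3.2.* Suppose $l_i=l_{i+1}>-\infty$ and $\Theta_i$ is convex. By (3), the function $\Theta_i(K)-K$ is nonnegative and convex, and it vanishes at both ends of its domain. Hence $\mu_i=\mu_{i+1}$. In particular, distinct nondegenerate lognormal marginals never satisfy (iii).

### 3.3 Models which depend on the strikes

To determine $\Lambda$, we may choose a different model for each contract. For $v>0$ and $1\le i<k$ define
$$e_i(v)=\sup_{\lambda,b}\Big\{\lambda\big(P_i(a_i)-P_{i+1}(a_{i+1})\big)+(1-\lambda)\big(P_i(b)-P_{i+1}(b)\big)\Big\}. \tag{9}$$
Here $0<\lambda\le1$ and $b>\kappa_i(v)$, and $a_i,a_{i+1}$ are given by $\lambda a_p+(1-\lambda)b=\kappa_p(v)$. The choice $\lambda=1$ shows that $e_i(v)\ge0$.

**Proposition 3.5.** *Let $k\ge2$. For all strikes with $L(0)=v>0$,*
$$\Lambda\le v+\sum_{i=1}^{k-1}e_i(v).$$
*For the strikes $K_p=\kappa_p(v)$ we also have $\Lambda\ge v+\max_ie_i(v)$. In particular, $\Lambda=L(0)$ for all strikes if and only if all $e_i$ vanish.*

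*Proof.* Raising each $K_p$ to $\kappa_p(v)$ leaves $L(0)$ unchanged and cannot decrease $\Lambda$. So let $K_p=\kappa_p(v)$. We apply (4) to the two dates $i$ and $i+1$.

If $b\le K_i$, then $(K_{i+1}-y)^+\le g_{a,b}(y)\le(K_i-y)^+$, so the expression in braces in (4) is at most $v-v=0$. If $b>K_i$, then $\lambda>0$, $a=a_{i+1}$, and
$$\max\{(K_i-y)^+,g_{a,b}(y)\}=\max\{K_i-y,\ (1-\lambda)(b-y),\ 0\}=g_{a_i,b}(y),$$
where the last function has the same weight $\lambda$. The expression in (4) then equals the one in (9). Hence the lowest price with the two dates $i,i+1$ is $v+e_i(v)$. This proves the lower bound.

Given $\varepsilon>0$, choose for each $i$ a martingale coupling of $\mu_i$ and $\mu_{i+1}$ whose two-date price is at most $v+e_i(v)+\varepsilon$. Join these couplings to a Markov chain, and put $C(i)=E[Z(i+1)\mid X(i)]$. Since $EZ(i)=v$,
$$E(C(i)-Z(i))^+=E\max\{Z(i),C(i)\}-v\le e_i(v)+\varepsilon .$$
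Therefore, for every $\tau\in\mathcal S_1$,
$$EZ(\tau)=v+\sum_{i=1}^{k-1}E\big[\mathbf 1_{\{\tau>i\}}(C(i)-Z(i))\big]\le v+\sum_{i=1}^{k-1}e_i(v)+k\varepsilon. \qquad\square$$

### 3.4 Lognormal marginals

Let $\mu_i$ be the law of $x\exp(s_i\xi-s_i^2/2)$, where $x>0$ and $\xi$ is standard normal. Define
$$\Gamma(s)=\sup\ \frac{\Lambda-L(0)}{x},$$
the supremum being taken over all $k$, all $0<s_1\le\dots\le s_k\le s$, and all positive strikes. By scaling, $\Gamma$ does not depend on $x$. Let $y_*=0.7968\ldots$ be the positive root of $y=1-e^{-2y}$.

**Theorem 3.6.** *We have*
$$\lim_{s\downarrow0}s^2\ln\Gamma(s)=-\frac{y_*^2}2=-0.317\ldots$$
*Moreover, for $s\le1/6$ and $y=0.6$,*
$$\Gamma(s)\le\Big(\frac1e+s\Big)\frac{s^2}{y^2}\,\Phi\Big(-\frac ys\Big)<7\cdot10^{-6}. \tag{10}$$

The proof is given in the Appendix. In the Black–Scholes model without dividends and with volatility $\sigma$, the definition of $\Gamma$ shows that a safe test must keep date $j$ whenever
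$$Z(j)>L(j)+\Gamma\big(\sigma\sqrt{T_k-T_j}\big)X(j).$$
By Theorem 3.6, the set (1) can therefore be improved only within an exponentially thin layer. Because the bound is uniform in $k$, it also covers continuous exercise.

**Corollary 3.7.** *Let $K$ be continuous and positive on $[0,T]$. There is a càdlàg martingale $X$, with $X(t)$ distributed as $x\exp(\sigma W(t)-\sigma^2t/2)$, such that for all stopping times $\tau\le T$,*
$$E(K(\tau)-X(\tau))^+\le\max_{t\le T}E(K(t)-X(t))^++x\,\Gamma(\sigma\sqrt T).$$

*Proof.* Denote the right side by $c$. On the $n$-th dyadic grid of $[0,T]$, choose a model $X_n$ whose Snell envelope satisfies $Y_n(0)\le c+1/n$. The marginals of $X_n$ are fixed, and $0\le Y_n\le\max K$. Hence, along a subsequence, the finite-dimensional laws of $(X_n,Y_n)$ converge to those of a pair $(X,Y)$ indexed by the dyadic times.

By uniform integrability, $X$ is a martingale and $Y$ a supermartingale in their joint filtration. Also $Y\ge(K-X)^+$ and $EY(0)\le c$. Passing to right limits and to the right-continuous filtration preserves these properties and the marginals. Optional sampling for $Y$ gives the claim. □

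## 4 Examples

### 4.1 Basket-put

Section 4.2 of [2] treats a put on the average of five independent assets with $\sigma=0.2$, $r=0.05$, $K=100$ and horizon $3$. The pre-information comes from lognormal laws matched to the first two moments of the basket. At time zero these have
$$s_i^2=\ln\frac{4+e^{0.04\,T_i}}5,$$
so that $s_k<0.159<1/6$. For $S_0=100$ and $k=9$, the Black–Scholes formula gives $L(0)\approx1.60$, while Table 2 of [2] reports a Bermudan price of about $2.48$. By (10),
$$\Lambda<L(0)+0.0007 .$$
Thus the matched European prices, for all strikes and maturities together, certify less than a thousandth of the difference between the two numbers. This statement concerns the matched laws, since the basket itself is not exactly lognormal. The basket-call with dividends in [2] is not covered by our results.

### 4.2 Default

Some condition on the marginals is needed for these conclusions. Let $X\ge0$ and $K_1>\dots>K_k>K_{k+1}=0$, and put $\delta_i=K_i-K_{i+1}$. Let $\tau$ be the first date $i\ge1$ with $X(i)\le\delta_i$, or $\tau=k$ if there is none. Then
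$$Z(\tau)=K_1-\sum_{i=1}^{\tau}\min\{X(i),\delta_i\}\ \ge\ \sum_{i=1}^k(\delta_i-X(i))^+ ,$$
and hence $\Lambda\ge\sum_iP_i(\delta_i)$.

Now take $0<\varepsilon<1$ and $K_i=\varepsilon^ix$. Let $X(i)$ equal $0$ with probability $p_i=\varepsilon^{k+1-i}$, and $x/(1-p_i)$ otherwise. All Europeans cost $\varepsilon^{k+1}x$, and
$$\Lambda\ge\big(1+(k-1)(1-\varepsilon)\big)L(0).$$
As $\varepsilon\to0$, this approaches the trivial upper bound $kL(0)$. So in the presence of default, the other strikes can support a much stronger test than (1).

## A Proof of Theorem 3.6

We begin with a refinement of Fact 2. Put
$$m(d)=d+R(d),\qquad \gamma(d)=-\frac{R''(d)}{R'(d)},\qquad n(\alpha)=\frac{\alpha+\sqrt{\alpha^2+8}}2 .$$
Then $R'=-Rm$ and $m'=1-Rm$. By Fact 2, $m$, $m'$ and $\gamma$ are positive. In particular $R(-\alpha)>\alpha$ and $m(-\alpha)<1/R(-\alpha)<1/\alpha$ for $\alpha>0$.

**Lemma A.1.** *The function $\gamma$ is strictly increasing, and $1/m(-\alpha)<n(\alpha)$ for all $\alpha$.*

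*Proof.* Logarithmic differentiation of $Rm$ gives
$$\gamma=m-\frac{m'}m=2m-d-\frac1m . \tag{11}$$
With $N=1/m(-\alpha)$, the inequality $\gamma(-\alpha)>0$ reads $N^2-\alpha N-2<0$. This is the second claim.

Differentiating (11) and inserting $m'=m^2-\gamma m$, we find
$$\gamma'=\Big(2m+\frac1m\Big)(\beta-\gamma),\qquad\beta=\frac{2m^3}{2m^2+1}.$$
Here $\beta'>0$, so $(\gamma-\beta)'<0$ wherever $\gamma\ge\beta$. If $\gamma(d_0)\ge\beta(d_0)$ for some $d_0$, then $\gamma-\beta$ is bounded below by a positive constant on $(-\infty,d_0-1]$. This contradicts $\gamma<m$ and $m(-\infty)=0$. Hence $\gamma<\beta$, and $\gamma'>0$. □

Take $x=1$, and let $P(\sigma,K)$ be the lognormal put function with total volatility $\sigma$. It is continuously differentiable on $(0,\infty)\times\mathbb R$. For $K>0$ and $d=\sigma^{-1}\ln K+\sigma/2$ we have
$$F_\sigma(K):=\partial_KP=\Phi(d),\qquad h_\sigma(K):=\partial_\sigma P=K\phi(d)=\phi(d-\sigma),\qquad \rho_\sigma(K):=\frac{h_\sigma(K)}{F_\sigma(K)}=KR(d).$$
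For $K\le0$, both $F_\sigma$ and $h_\sigma$ vanish.

If $d\le0$, then $K\le e^{-\sigma|d|}$ and $R(d)\le|d|+m(0)<|d|+1$. If $d\ge0$, then $\rho_\sigma\le2\phi(0)<1$. Thus
$$\rho_\sigma\le\frac1{e\sigma}+1 . \tag{12}$$

For $a\le b$ and $0\le\lambda\le1$ with $K=\lambda a+(1-\lambda)b>0$, define
$$D_\sigma(a,b,\lambda)=F_\sigma(a)\rho_\sigma(K)-\lambda h_\sigma(a)-(1-\lambda)h_\sigma(b).$$
The next lemma gives conditions under which this quantity is nonpositive.

**Lemma A.2.** *Let $\sigma\le1/2$ and $a>0$. Put $\alpha=-\sigma^{-1}\ln a-\sigma/2$ and $q=\alpha+\sqrt{\alpha^2+2}$. Then $D_\sigma(a,b,\lambda)\le0$ for all $b\ge a$ and all $\lambda$, provided that*

*(a) $\gamma(-\alpha)\ge\sigma$, or*

*(b) $\alpha\ge0$ and $(1-e^{-\sigma q})/\sigma\ge n(\alpha)$.*

*Proof.* We omit the index $\sigma$ and put $u=F(a)\rho$. Then $u(a)=h(a)$ and $u(b)\le h(b)$. We must show that on $[a,b]$ the function $u$ lies below the chord which joins $(a,h(a))$ and $(b,h(b))$.

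Differentiation gives
$$\rho''(K)=\frac{|R'(d)|}{\sigma^2K}\,(\gamma(d)-\sigma).$$
By Lemma A.1, $u$ is therefore first concave and then convex. In case (a) it is convex on $[a,\infty)$, and the claim follows.

In case (b), write $b=ae^{\sigma t}$ with $t\ge0$. We claim that
$$\frac{h(b)}{h(a)}=e^{(\alpha+\sigma)t-t^2/2}\ \ge\ 1-\frac{e^{\sigma t}-1}{e^{\sigma q}-1}. \tag{13}$$
This is clear for $t\le2\alpha$ and for $t\ge q$. For $2\alpha<t<q$, the left side is at least $1-t(t-2\alpha)/2$. On this interval the function $t(t-2\alpha)/(e^{\sigma t}-1)$ is increasing, because its logarithmic derivative is at least
$$\frac1{t-2\alpha}-\sigma\ge\frac q2-\sigma>0 .$$
Since $q(q-2\alpha)=2$, inequality (13) follows.

By (b) and Lemma A.1,
$$\frac{a\,u'(a)}{u(a)}=1-\frac{m(-\alpha)}\sigma\le1-\frac1{1-e^{-\sigma q}}=-\frac1{e^{\sigma q}-1}.$$
Together with (13), this shows that the slope of the chord is at least $u'(a)$. So the chord dominates $u$ on the part of $[a,b]$ where $u$ is concave. It then dominates $u$ at both ends of the remaining part, where $u$ is convex, and hence throughout. □

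We are now ready to prove the theorem.

*Proof of Theorem 3.6.* Fix $v>0$ and let $K(\sigma)$ solve $P(\sigma,K(\sigma))=v$. Then $K'(\sigma)=-\rho_\sigma(K(\sigma))$. For $\lambda$ and $b$ as in (9), define $a(\sigma)$ on $[s_i,s_{i+1}]$ by $\lambda a(\sigma)+(1-\lambda)b=K(\sigma)$. Note that $a(\sigma)\le K(\sigma)<b$. The derivative of
$$\lambda P(\sigma,a(\sigma))+(1-\lambda)P(\sigma,b)$$
is $-D_\sigma(a(\sigma),b,\lambda)$. Consequently
$$e_i(v)=\sup_{\lambda,b}\int_{s_i}^{s_{i+1}}D_\sigma(a(\sigma),b,\lambda)\,d\sigma . \tag{14}$$

*Step 1: a general upper bound.* Let $y>0$ and $s\le1/2$, and assume the following:
$$\text{for all }\sigma\le s\text{ and }\alpha\le y/\sigma,\text{ condition (a) or (b) of Lemma A.2 holds.} \tag{15}$$
Clearly $D_\sigma\le0$ for $a\le0$. So $D_\sigma>0$ requires $\alpha>y/\sigma$, and then $F_\sigma(a)\le\Phi(-y/\sigma)$. Proposition 3.5, (12) and (14) yield
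$$\Gamma(s)\le\int_0^s\Big(\frac1{e\sigma}+1\Big)\Phi\Big(-\frac y\sigma\Big)d\sigma\le\Big(\frac1e+s\Big)\int_{y/s}^\infty\frac{\Phi(-\alpha)}\alpha\,d\alpha\le\Big(\frac1e+s\Big)\frac{s^2}{y^2}\Phi\Big(-\frac ys\Big). \tag{16}$$
The last step uses $\int_\alpha^\infty\Phi(-t)\,dt=\Phi(-\alpha)m(-\alpha)\le\Phi(-\alpha)/\alpha$.

To verify (15) we use that $q\ge2\alpha$ and that $(1-e^{-2t})/t$ is decreasing. These give
$$\frac{1-e^{-\sigma q}}\sigma\ge\alpha\,\frac{1-e^{-2y}}y,\qquad0<\alpha\le y/\sigma . \tag{17}$$

*Step 2: the asymptotic upper bound.* Let $y<y_*$, so that $(1-e^{-2y})/y>1$. Since $n(\alpha)/\alpha\to1$, (17) implies (b) for $\alpha_0\le\alpha\le y/\sigma$, where $\alpha_0$ depends only on $y$. For $\alpha\le\alpha_0$, Lemma A.1 gives (a) as soon as $\sigma\le\gamma(-\alpha_0)$. Hence (15) holds for small $s$. By (16), and letting $y\uparrow y_*$,
$$\limsup_{s\downarrow0}s^2\ln\Gamma(s)\le-y_*^2/2 .$$

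*Step 3: the explicit bound.* Let $\sigma\le1/6$ and $y=0.6$. We check (15) in three ranges.

For $\alpha\le0.8$, condition (a) holds. Indeed $m(-0.8)=0.5674\ldots$, and (11) gives $\gamma(-0.8)=0.172\ldots>1/6$.

For $0.8\le\alpha\le3.6$, the Cauchy–Schwarz inequality gives $q\ge\bar q:=\alpha+2(\alpha+1)/\sqrt6$. Therefore
$$\frac{1-e^{-\sigma q}}\sigma\ge6\big(1-e^{-\bar q/6}\big).$$
The right side is concave in $\alpha$, and $n$ is convex. So it suffices to compare them at the two endpoints. There the right side exceeds $1.88$ and $4.23$, while $n(0.8)<1.87$ and $n(3.6)<4.09$. Thus (b) holds.

For $3.6\le\alpha\le0.6/\sigma$, the right side of (17) exceeds $1.16\,\alpha$, while $n(\alpha)<1.14\,\alpha$. So (b) holds again.

Now (16) gives the first inequality in (10). Its right side is increasing in $s$, and $\Phi(-3.6)<1.6\cdot10^{-4}$ gives the second.

*Step 4: the lower bound.* Let $y>y_*$, $a=e^{-y}$ and $\psi(z)=-z\ln z$. The inequality $y>1-e^{-2y}$ is equivalent to
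$$\psi'(a)>-\frac{\psi(a)}{1/a-a}.$$
We can therefore choose first $b>1/a$ close to $1/a$, and then $K\in(a,1)$ close to $a$, such that
$$\eta:=\psi(K)-\lambda\psi(a)>0,\qquad\lambda=\frac{b-K}{b-a}.$$
Take $k=2$, $s_1=s-s^2$, $s_2=s$ and $v=P(s,K)$, with the strikes $K(s_1)$ and $K(s_2)=K$.

By (12), $K(\sigma)=K+O(s)$ and $a(\sigma)=a+O(s)$, uniformly on $[s_1,s_2]$. On this interval we thus have, uniformly as $s\to0$,
$$F_\sigma(a(\sigma))=\exp\Big(-\frac{y^2+o(1)}{2s^2}\Big),\qquad h_\sigma(b)=\exp\Big(-\frac{(\ln b)^2+o(1)}{2s^2}\Big).$$
As $\ln b>y$, the second quantity is exponentially smaller than the first. Furthermore, $\sigma\rho_\sigma\to\psi$ uniformly on compact subsets of $(0,1)$, because $R(d)=-d+m(d)$ and $0<m(d)<1$ for $d\le0$. Using $h_\sigma=F_\sigma\rho_\sigma$ at the point $a(\sigma)$, we obtain
$$D_\sigma(a(\sigma),b,\lambda)=\frac{F_\sigma(a(\sigma))}\sigma\,(\eta+o(1)).$$
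By (14) and the lower bound in Proposition 3.5,
$$\Gamma(s)\ge e_1(v)\ge\exp\Big(-\frac{y^2+o(1)}{2s^2}\Big).$$
Letting $y\downarrow y_*$ completes the proof. □
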